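# THE HEIGHT AT WHICH A TREE FORCES A LADDER IN THE TRANSPOSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently tall tree of scale $2\delta$ in a function $f\colon X\times Y\to[0,1]$ forces a non-uniform $(k,\delta)$-ladder, at a height that depends on $k$ alone. Such a ladder has one threshold per row. We ask what height is needed for a ladder with one threshold per column, that is, a ladder in the transpose of $f$. For $\delta<1/2$, trees of scale exactly $2\delta$ force such a ladder if and only if $k\le3$. At scale $2\delta+\varepsilon$, with $k\ge4$, $\delta\le1/8$ and $0<\varepsilon\le\delta/16$, the least sufficient height is, up to absolute constant factors,
$$k\log(1/\delta)+2^{\Theta(k)}\log(\delta/\varepsilon).$$
If $k\ge3$ and $\varepsilon/\delta>0$ are fixed and $\delta\to0$, it is $(k-1)\log(1/\delta)+\Theta(\log\log(1/\delta))$. The earlier upper bound, due to Conant and Terry, is linear in $1/\varepsilon$. We also replace $1/\varepsilon$ by $\log(1/\varepsilon)$ in their bounds for agnostic ladders and for dual sequential fat-shattering, at the cost of larger constants in the exponents. The logarithm is optimal, and the same replacement is impossible for uniform ladders.

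## 1. Introduction

**1.1. Trees, ladders and the transpose.** Logarithms are to base 2. A binary string of length $t$ is a *leaf* and a shorter one is a *node*; these form the sets $2^t$ and $2^{<t}$. We write $\sqsubseteq$ for "is an initial segment of" and $\sigma\wedge\eta$ for the longest common initial segment. A node $\sigma$ is a *$b$-ancestor* of a leaf $\eta$ if $\sigma b\sqsubseteq\eta$, and is *free* at $\eta$ if $\sigma\not\sqsubseteq\eta$.

Let $f\colon X\times Y\to[0,1]$. Elements of $X$ are *rows*, elements of $Y$ are *columns*, and $f^{\mathrm{opp}}(y,x)=f(x,y)$. We use the following definitions of Conant and Terry [2].

A *$(t,s)$-tree* consists of rows $(x_\sigma)_{\sigma\in2^{<t}}$, columns $(y_\eta)_{\eta\in2^t}$ and thresholds $r_\sigma\in[0,1]$ with
$$\sigma0\sqsubseteq\eta\implies f(x_\sigma,y_\eta)\le r_\sigma,\qquad \sigma1\sqsubseteq\eta\implies f(x_\sigma,y_\eta)\ge r_\sigma+s.$$
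A *$(k,\delta)$-ladder* consists of rows $x_1,\dots,x_k$, columns $y_1,\dots,y_k$ and thresholds $r_i\in[0,1]$ with
$$i\le j\implies f(x_i,y_j)\ge r_i+\delta,\qquad i>j\implies f(x_i,y_j)\le r_i.$$
It is *uniform* if all the $r_i$ are equal. An *agnostic* $(k,\delta)$-ladder is a pair of sequences with $|f(x_i,y_j)-f(x_j,y_i)|\ge\delta$ for $i\ne j$. We call a ladder for $f^{\mathrm{opp}}$ a *transposed* ladder for $f$.

**1.2. Earlier bounds, and the question.** The correspondence between trees and ladders in relations is due to Shelah and Hodges [4]. Terry [7] has recently shown that height $O(k^6)$ forces a $k$-ladder in a relation, and reports a further improvement to $O(k\log^2k)$. For functions, Theorem 1.11 of [2] says that a $\big(\binom{2k}{k}-1,2\delta\big)$-tree forces a $(k,\delta)$-ladder, and Proposition 3.4 of [2] shows that the scale $2\delta$ cannot be lowered. The paper [1], our starting point, introduces the least sufficient height $T(k)$ and proves $T(2)=2$ and $T(3)=3$.

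The arguments of [1] treat rows and columns differently. Each row receives its own threshold, so the rows can be chosen independently once the columns are fixed. A ladder may also repeat a row, but never a column ([1], Lemma 5 and Remark 10). Does the existence of a height $T(k)$ independent of $\delta$ rely on this choice of side?

**Definition 1.** For $k\ge1$, $\delta>0$ and $\varepsilon\ge0$ with $2\delta+\varepsilon\le1$, let $T^{\mathrm{opp}}(k,\delta,\varepsilon)$ be the least $t\ge1$ such that every $[0,1]$-valued function with a $(t,2\delta+\varepsilon)$-tree has a transposed $(k,\delta)$-ladder. It is $\infty$ if there is no such $t$.

For relations the question does not arise, since a ladder read backwards is a transposed ladder. For functions the distinction matters: the regularity lemmas of [3] carry separate hypotheses on $f$ and $f^{\mathrm{opp}}$. The best bound we know in the literature passes through uniform ladders, which can also be read backwards. Corollary 1.12 of [2] gives
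$$T^{\mathrm{opp}}(k,\delta,\varepsilon)\le\lceil1/\varepsilon\rceil\,4^k\qquad(\varepsilon>0).$$
The same corollary supplies the bounds of [2] for agnostic ladders and for trees in $f^{\mathrm{opp}}$, which improved on Anderson and Benedikt [5] and on Daskalakis and Golowich [6].

**1.3. Results.** Corollaries 13–15 give three answers.

* For $\delta<1/2$, the height $T^{\mathrm{opp}}(k,\delta,0)$ is finite if and only if $k\le3$.
* There are absolute constants $c,C>0$ such that, for $k\ge4$, $\delta\le1/8$ and $0<\varepsilon\le\delta/16$,
$$c\Big(k\log\frac1\delta+2^{k/20}\log\frac\delta\varepsilon\Big)\le T^{\mathrm{opp}}(k,\delta,\varepsilon)\le C\Big(k\log\frac1\delta+2^{21k}\log\frac\delta\varepsilon\Big).\tag{1}$$
* For fixed $k\ge3$ and $\gamma>0$, and also for $k=3$ and $\gamma=0$,
$$T^{\mathrm{opp}}(k,\delta,\gamma\delta)=(k-1)\log\frac1\delta+\Theta\Big(\log\log\frac1\delta\Big)\qquad(\delta\to0).\tag{2}$$

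Section 6 treats three related configurations. The table shows the height that a tree of scale $2\delta+\varepsilon$ needs, with $\delta\le1/4$ and the size of the configuration fixed. Here $k_0$ is an absolute constant.

| configuration at scale $\delta$ | upper bound from [2] | order as $\varepsilon\to0$ | at $\varepsilon=0$ |
|---|---|---|---|
| ladder | $\binom{2k}{k}-1$ | $1$, by [2] | finite, by [2] |
| transposed ladder, $k\ge4$ | $\lceil1/\varepsilon\rceil4^k$ | $\log(1/\varepsilon)$ | $\infty$ |
| tree for $f^{\mathrm{opp}}$, height $d\ge3$ | $\lceil1/\varepsilon\rceil2^{2^{d+1}}$ | $\log(1/\varepsilon)$ | $\infty$ |
| agnostic ladder, $k\ge k_0$ | $\lceil1/\varepsilon\rceil4^k$ | $\log(1/\varepsilon)$ | $\infty$ |
| uniform ladder, $k\ge5$ | $\lceil1/\varepsilon\rceil4^k$ | $1/\varepsilon$ | $\infty$ |

The factor $1/\varepsilon$ in [2] is the cost of making the thresholds of a tree constant. We make them only monotone, which costs a logarithm (Lemma 6). The main step is to show that monotone thresholds are enough (Theorem 8).

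**1.4. What is proved and what is quoted.** Apart from Ramsey's theorem, we quote three results from [2]: the colouring lemma stated as Lemma 3, the passage from ladders to trees, and the upper bound for uniform ladders. The last two are used only in Section 6. No proof depends on a computation, and none has been formalised. The two exponents in (1) do not match. We make no claim about the growth of $T(k)$ itself.

## 2. Preliminaries

We first remove the thresholds from the definition of a transposed ladder.

**Lemma 2** (Columns separate). *The function $f$ has a transposed $(k,\delta)$-ladder if and only if there are rows $u_1,\dots,u_k$ and columns $v_1,\dots,v_k$ with*
$$f(u_i,v_j)\ge f(u_l,v_j)+\delta\quad(i\le j<l),\tag{3}$$
$$f(u_i,v_k)\ge\delta\quad(i\le k).\tag{4}$$
*Rows satisfying (3) are pairwise distinct. Any $k+1$ rows and $k$ columns satisfying (3) yield a transposed $(k,\delta)$-ladder.*

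*Proof.* With both sequences reversed, a ladder for $f^{\mathrm{opp}}$ says that $f(u_i,v_j)\ge c_j+\delta$ for $i\le j$ and $f(u_i,v_j)\le c_j$ for $i>j$, where $c_j\in[0,1]$. This implies (3) and (4). Conversely, take $c_j=\max_{l>j}f(u_l,v_j)$ for $j<k$, and $c_k=0$. If $i<l$, the column $v_i$ distinguishes $u_i$ from $u_l$. Finally, (3) with $l=k+1$ and $j=k$ implies (4), because $f\ge0$. □

A *subtree of height $h$* is a map $\varphi\colon2^{\le h}\to2^{\le t}$ that sends leaves to leaves and satisfies $\varphi(\sigma)b\sqsubseteq\varphi(\sigma b)$. We identify it with its image. If only its nodes are specified, its leaves can always be filled in. A $(t,s)$-tree restricts to an $(h,s)$-tree on each subtree of height $h$.

**Lemma 3** (Colouring nodes; [4], and [2], Lemma 2.6). *If $C_1,\dots,C_m$ cover $2^{<t}$ and $t\ge1+\sum_i(t_i-1)$, then for some $i$ there is a subtree of height $t_i$ with all its nodes in $C_i$.*

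The next lemma is a known tree form of the Sauer–Shelah lemma; see [9] and [10].

**Lemma 4** (Counting leaves). *A subset of $2^t$ that does not contain the leaves of any subtree of height $h$ has at most $\sum_{i<h}\binom ti$ elements.*

*Proof.* This is clear if $h=0$ or $t=0$. Otherwise split the set by the first bit. Neither half contains the leaves of a subtree of height $h$, and at least one half contains none of height $h-1$. Apply induction and Pascal's rule. □

## 3. Two reductions

Call a tree *narrow* if all its thresholds lie in a single interval $J_i=[i\delta,(i+1)\delta)$. The first reduction passes to a narrow tree, and accounts for the term $(k-1)\log(1/\delta)$.

**Lemma 5** (Narrowing). *Let $k\ge2$, $h\ge1$ and $0<\delta\le1/2$. Put $\Lambda=(k-1)\log(1/\delta)$ and $H=2kh$. Suppose that $f$ has no transposed $(k,\delta)$-ladder, and has a $(t,s)$-tree with*
$$t>\Lambda+4H\log(4+\Lambda/H).$$
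*Then $f$ has a narrow $(h,s)$-tree.*

*Proof.* For a leaf $\eta$ let $V_\eta=\{f(x_\sigma,y_\eta):\sigma\in2^{<t}\}$. Put $e_0=0$ and, for as long as possible, let $e_p$ be the least element of $V_\eta$ that is at least $e_{p-1}+\delta$. If $e_k$ existed, then rows attaining $e_k,\dots,e_1$, together with $k$ copies of $y_\eta$, would satisfy (3) and (4). So $V_\eta$ is covered by $J_0$ and at most $k-1$ intervals $[e_p,e_p+\delta)$ with $p\ge1$.

Colour $\eta$ by a tuple in $\{1,\dots,\lfloor1/\delta\rfloor\}^{k-1}$ that includes every $\lfloor e_p/\delta\rfloor$ with $p\ge1$. There are at most $2^\Lambda$ colours. The sets $V_\eta$ of any one colour lie in a common union of at most $2k-1$ intervals $J_i$.

We claim that some colour class contains the leaves of a subtree of height $H$. Put $\lambda=H/(4H+\Lambda)\le1/4$. If the claim fails, Lemma 4 gives
$$2^{t-\Lambda}\le\sum_{i<H}\binom ti\le\lambda^{-H}(1+\lambda)^t\le2^{H\log(1/\lambda)+2\lambda t}.$$
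Since $(1-2\lambda)^{-1}\le1+4\lambda$, it follows that
$$t\le(1+4\lambda)\Big(\Lambda+H\log\frac1\lambda\Big)\le\Lambda+4H+2H\log\frac1\lambda\le\Lambda+4H\log\frac1\lambda,$$
contrary to the hypothesis.

In this subtree, lower each $r_\sigma$ to the largest value of $f(x_\sigma,\cdot)$ on the leaves on the 0-side of $\sigma$. The result is still an $(H,s)$-tree, and its thresholds lie in at most $2k-1$ intervals $J_i$. Lemma 3 now gives a narrow subtree of height $h$. □

A real labelling of the nodes is *decreasing* if $\sigma\sqsubseteq\tau$ implies $r_\sigma\ge r_\tau$. It is *increasing* if the reverse inequality holds, and *monotone* in either case. The second reduction is an Erdős–Szekeres theorem for trees.

**Lemma 6** (Monotone subtrees). *Let $m\ge2$, and label $2^{<t}$ with at most $N$ distinct real numbers. If $t\ge(m-1)^2\lfloor\log(N+1)\rfloor+1$, there is a monotone subtree of height $m$.*

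*Proof.* Suppose not. Let $d(\sigma)$ and $e(\sigma)$ be the greatest heights of a decreasing and of an increasing subtree with root $\sigma$. Both lie in $\{1,\dots,m-1\}$. By Lemma 3 the pair $(d,e)$ is constant on the nodes of a subtree $\mathcal S$ of height $h=\lfloor\log(N+1)\rfloor+1$.

Let $\sigma$ be a node of $\mathcal S$ whose children in $\mathcal S$ are nodes. Suppose that on each side of $\sigma$ there is a node of $\mathcal S$ with label at most $r_\sigma$. Attaching their decreasing subtrees to $\sigma$ gives a decreasing subtree of height $d(\sigma)+1$ with root $\sigma$, which is impossible. So on one side of $\sigma$ all labels in $\mathcal S$ exceed $r_\sigma$. The same argument with $e$ gives a side on which all labels in $\mathcal S$ are less than $r_\sigma$, and this must be the other side.

Hence all $2^h-1$ nodes of $\mathcal S$ have different labels. But $2^h-1>N$. □

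The logarithm cannot be removed: a binary search tree with distinct keys has no monotone subtree of height 2.

## 4. The upper bounds

At length 3 a narrow tree suffices, with no extra scale.

**Theorem 7.** *If $f$ has a narrow $(7,2\delta)$-tree, then it has a transposed $(3,\delta)$-ladder.*

*Proof.* *Case A: some column $v$ is at least $\delta$ on all the rows of some subtree of height 3.* In the indexing of that subtree, take the rows $(x_\varnothing,x_{10},x_1)$ and the columns $(y_{100},y_{101},v)$. Every instance of (3) compares a 1-ancestor with a 0-ancestor. Their thresholds differ by less than $\delta$, so their values differ by more than $\delta$. The choice of $v$ gives (4).

*Case B: there is no such column.* By Lemma 3, for every column $v$, every subtree of height $h\ge3$ contains one of height $h-2$ on whose rows $v$ is less than $\delta$. Let $u_1$ be the row at the root and $v_1$ a column on its 1-side. That side has height 6, so it contains a subtree of height 4 on which $v_1$ is less than $\delta$. Let $u_2$ be the row at the root of this subtree and $v_2$ a column on its 1-side. That side has height 3, so it contains a row $u_3$ with $f(u_3,v_2)<\delta$. Take $v_3$ on the 1-side of $u_3$. Then $f(u_i,v_j)\ge2\delta$ for $i\le j$ and $f(u_i,v_j)<\delta$ for $i>j$, which gives (3) and (4). □

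For longer ladders we use monotone thresholds. As in [2], we build two configurations at once, one from 1-ancestors and one from 0-ancestors. Here, however, the threshold keeps changing. To prevent this from undoing earlier progress, the first configuration is built away from the root and the second towards it. That requires a branch to be fixed in advance, and we choose it at random.

**Theorem 8.** *Let $K\ge2$ and $M(K)=200K^2\,2^{10K}$. If $f$ has an $(M(K),2\delta)$-tree with monotone thresholds, then it has an agnostic $(K,\delta)$-ladder and a transposed $(K-1,\delta)$-ladder.*

*Proof.* By Lemma 2 it is enough to find an agnostic $(K,\delta)$-ladder, and $K$ rows and $K-1$ columns satisfying (3). Both conclusions pass from $1-f$ to $f$, the second by reversing the order. The mirror image of a tree for $f$ is a tree for $1-f$, with thresholds $1-2\delta-r_\sigma$. So we may assume that the thresholds are decreasing.

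We shall find rows $u_1,\dots,u_K$ and columns $v_1,\dots,v_K$ satisfying one of the following.

* **(R)** For some $c_1\ge\dots\ge c_K$, we have $f(u_i,v_j)\ge c_i+\delta$ for $i\le j$, and $f(u_i,v_j)\le c_j$ for $i>j$.
* **(L)** For some $c$, we have $f(u_i,v_j)\le c$ for $i\le j$, and $f(u_i,v_j)\ge c+\delta$ for $i>j$.

Each is an agnostic ladder. After $v_K$ is discarded, (R) satisfies (3), and so does (L) with both sequences reversed.

*Choice of a branch.* Put $n=2^{9K}$, $Q=200K^2$ and $B=2^KQ$, so that the height is $nB$. Divide the levels into blocks $I_m=\{mB,\dots,(m+1)B-1\}$ for $0\le m<n$. Let $\xi_0,\dots,\xi_{nB-1}$ be independent fair bits, and let $\sigma_z$ be the string of the first $z$ bits. Let $\rho_m$ be the threshold at $\sigma_{mB}$, and let $w_m$ be the column at the leaf $\sigma_{mB}0\cdots0$. We use two facts.

* If level $z$ lies before $I_m$, then $r_{\sigma_z}\ge\rho_m$, and $\sigma_z$ is a $\xi_z$-ancestor of the leaf of $w_m$.
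* If level $z$ lies in or after $I_m$, then $r_{\sigma_z}\le\rho_m$.

A *test* is a pair $(a,b)$ of block indices. Level $z$ *passes* the test if
$$f(x_{\sigma_z},w_b)\le\rho_a+\delta.$$
A *pattern set* is the set of levels in a block $I_m$ that have prescribed outcomes on at most $K$ given tests $(a,b)$ with $a,b\le m$.

We claim that the bits can be chosen so that, in every pattern set of size at least $Q$, each bit value occurs on at least a quarter of the levels. Fix a block and a prescription, and let $Z$ be the resulting random set. Whether $z\in Z$ depends only on $\xi_0,\dots,\xi_{z-1}$. Exposing the bits in order therefore shows that
$$W=\prod_{z\in Z}\Big(\frac12+\xi_z\Big)$$
has expectation 1. If $|Z|\ge Q$ and fewer than a quarter of its bits are 0, then $W\ge(27/16)^{Q/4}\ge2^{Q/6}$. This event has probability at most $2^{-Q/6}$, and the same holds with 0 and 1 exchanged. The number of such events is at most $2n(2n^2+1)^K\le2^{30K^2}<2^{Q/6}$. This proves the claim, and we fix such a branch.

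*The construction.* We maintain a set $S$ of block indices and a list $P$ of tests whose entries are smaller than every element of $S$. For $m\in S$, let $Z_m$ be the set of levels in $I_m$ that pass all tests in $P$. Initially $S$ contains every index and $P$ is empty. After $p$ right steps and $q$ left steps we shall have
$$|P|=p,\qquad|S|\ge2^{9K-3p-6q},\qquad|Z_m|\ge2^{-p}B\quad(m\in S).$$

Suppose that $p,q<K$, so that $|S|\ge512$. Put $m^-=\min S$, $m^+=\max S$ and $a=m^-+1$. Choose $S_0,S_1\subseteq S\setminus\{m^-,m^+\}$, each of size at least $|S|/4$, with all of $S_0$ before all of $S_1$. Call $(b,m)\in S_0\times S_1$ *low* if at least half of $Z_m$ passes $(a,b)$.

*Right step: at least half of the pairs are low.* Choose $b\in S_0$ such that $(b,m)$ is low for at least half of the $m\in S_1$. Since $|Z_{m^-}|\ge Q$, we can choose $z\in Z_{m^-}$ with $\xi_z=1$. Record the row $x_{\sigma_z}$ and the column $w_b$. Add $(a,b)$ to $P$, and replace $S$ by the set of these $m$. At least an eighth of $S$ survives, as does at least half of each remaining $Z_m$.

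*Left step: fewer than half of the pairs are low.* Choose $m\in S_1$ such that $(b,m)$ is not low for at least half of the $b\in S_0$. For each such $b$, the levels of $Z_m$ that fail $(a,b)$ form a pattern set of size greater than $|Z_m|/2\ge Q$. So at least $|Z_m|/8$ of them have bit 0. By averaging, some $z\in Z_m$ with $\xi_z=0$ fails $(a,b)$ for at least $|S_0|/16\ge|S|/64$ indices $b\in S_0$. Record the row $x_{\sigma_z}$ and the column $w_{m^+}$, and replace $S$ by the set of these $b$.

We stop when $K$ steps of one kind have been made.

*Case A: there are $K$ right steps.* Number them in the order in which they were made. Let step $i$ have row $u_i$, column $v_i$, level $z_i$ and test $(a_i,b_i)$. Put $c_i=r_{\sigma_{z_i}}+\delta$. The levels increase, so $c_1\ge\dots\ge c_K$. For $i\le j$, level $z_i$ has bit 1 and lies before $I_{b_j}$, so $f(u_i,v_j)\ge c_i+\delta$. For $i>j$, level $z_i$ passes $(a_j,b_j)$, and $z_j$ lies before $I_{a_j}$. Hence $f(u_i,v_j)\le\rho_{a_j}+\delta\le c_j$. This is (R).

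*Case B: there are $K$ left steps.* Number them in reverse order, so that again $z_1<\dots<z_K$, and put $c=r_{\sigma_{z_1}}$. For $i\le j$, level $z_i$ has bit 0 and lies before block $m_j^+$, so $f(u_i,v_j)\le r_{\sigma_{z_i}}\le c$. For $i>j$, step $i$ was made before steps $j$ and 1. So both $m_j^+$ and the index of the block containing $z_1$ belong to the set $S$ produced by step $i$. The first fact says that $z_i$ fails $(a_i,m_j^+)$, and the second gives $\rho_{a_i}\ge c$. Hence $f(u_i,v_j)>c+\delta$. This is (L). □

**Theorem 9.** *Let $k\ge2$ and $\varepsilon>0$. Put $\Lambda=(k-1)\log(1/\delta)$ and $H=2kM(k+1)^2\lceil\log(3+\delta/\varepsilon)\rceil$. Then*
$$T^{\mathrm{opp}}(k,\delta,\varepsilon)\le\Lambda+4H\log(4+\Lambda/H)+1\le3\Lambda+8H+1.$$
*For $k=3$ and $\varepsilon=0$ the same bounds hold with $H=42$.*

*Proof.* Suppose that $f$ has a tree of scale $2\delta+\varepsilon$ and height greater than $\Lambda+4H\log(4+\Lambda/H)$, but no transposed $(k,\delta)$-ladder. Lemma 5 gives a narrow tree of height $H/(2k)$, with thresholds in some $J_i$. When $k=3$ and $\varepsilon=0$ this contradicts Theorem 7.

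When $\varepsilon>0$, round each threshold up to the nearest number of the form $i\delta+j\varepsilon$ with $j$ an integer. The thresholds stay in $[0,1]$ because $r_\sigma+2\delta+\varepsilon\le1$. We obtain a tree of scale $2\delta$ with at most $2+\delta/\varepsilon$ distinct thresholds. Lemma 6 gives a monotone subtree of height $M(k+1)$, contradicting Theorem 8.

The second inequality follows from $\log(4+x)\le2+x/2$ for $x\ge0$. □

## 5. The lower bounds, and the order of the height

The first construction is a real-valued version of the witness in Theorem 14 of [1]. Its refinement in part (b) is a binary search in which one positive answer may be false, in the spirit of [13].

**Theorem 10.** *Let $s=2\delta+\varepsilon\le1/2$ and $n=\lfloor\log(1/s)\rfloor$.*

*(a) For $k\ge2$, some function with $k-1$ rows has a $((k-1)n,s)$-tree. Hence $T^{\mathrm{opp}}(k,\delta,\varepsilon)>(k-1)n$.*

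*(b) For $k\ge3$, we have $T^{\mathrm{opp}}(k,\delta,\varepsilon)\ge(k-1)(n-1)+\frac14\log n-O(1)$, with an absolute implied constant.*

*Proof.* Let $G=\{0,s,\dots,(2^n-1)s\}$. In both parts $Y\subseteq G^X$ and $f(x,y)=y(x)$. A question "is $y(x)\ge\theta$?" with $\theta\in G\setminus\{0\}$ serves as a node with threshold $\theta-s$. An adaptive strategy of $t$ such questions gives a $(t,s)$-tree, provided that every sequence of answers is realised by some $y\in Y$.

(a) Take $|X|=k-1$ and $Y=G^X$, and perform a binary search at each point in turn. A transposed ladder of length $k$ needs $k$ distinct rows, by Lemma 2.

(b) Put $n'=n-1$. By (a) we may assume $n'\ge16$. Let $X$ consist of an infinite set $X_0$ and $k-3$ further points. Let $Y$ consist of the functions $X\to G$ that take a constant *base value* in the lower half of $G$ on $X_0$, except at one *exceptional point* of $X_0$, where their value is in the upper half.

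A transposed ladder of length $k$ would include three rows $u_i,u_j,u_l\in X_0$ with $i<j<l$. By (3), both $u_i$ and $u_j$ would be exceptional for $v_j$. So there is no such ladder.

Put $m=\lfloor\frac12\log n'\rfloor\ge2$, $B=(m-1)2^{m-1}$ and $g=\lfloor(m-1)/2\rfloor$. Then $mB\le4^m\le n'$. Since $(1-2^{-m})^{2^{m-1}}$ lies between $1/2$ and $2^{-1/2}$,
$$2^{1-m}\le(1-2^{-m})^B\le2^{-g}.\tag{5}$$
Divide the last $mB$ bits of a string of length $n'+g$ into $B$ blocks of length $m$. Let $A$ be the set of such strings in which no block equals $F=10^{m-1}$. By (5), $|A|\le2^{n'}$. We can therefore identify $A$, in lexicographic order, with a subset of the lower half of $G$.

The first $n'+g$ questions are each asked at a new point of $X_0$. Let $\pi$ be the string of answers so far. As long as no block of $\pi$ equals $F$, we take $\theta$ to be the least element of $A$ extending $\pi1$. It exists because $F$ ends in 0.

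If $F$ never occurs, the string of answers is itself a consistent base value, and we declare an unused point exceptional. Otherwise let the $i$-th block be the first to equal $F$, and let $\pi'$ be the answers preceding it. Declare exceptional the point at which the first question of that block was asked. Every base value in $A$ extending $\pi'0$ is now consistent with all the answers. By (5), the number of these values is
$$2^{m-1}(2^m-1)^{B-i}\ge2^{m(B-i)}.$$
A binary search among them supplies the remaining $m(B-i)$ questions.

Finally, ask $n'$ questions at the exceptional point and $n'$ at each of the $k-3$ further points, by binary search. The total height is $(k-1)n'+g$. □

For $\alpha>0$ let
$$g_\alpha(\sigma,\eta)=\begin{cases}0&\sigma0\sqsubseteq\eta,\\ \alpha&\sigma1\sqsubseteq\eta,\\ \alpha/2&\sigma\text{ is free at }\eta.\end{cases}$$
This is the function of Proposition 3.4 of [2]. Adding a function of the column alone leaves (3) unchanged, but it can increase the scale of a tree. Write $\langle\eta\rangle$ for the integer with binary expansion $\eta$.

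**Theorem 11.** *Let $0<\varepsilon<2\delta$ and $2^{t+1}\varepsilon\le1-2\delta$. Put $\alpha=2\delta-\varepsilon$. The function*
$$f(\sigma,\eta)=g_\alpha(\sigma,\eta)+2\varepsilon\langle\eta\rangle$$
*on $2^{<t}\times2^t$ has values in $[0,1]$ and has a $(t,2\delta+\varepsilon)$-tree. Its transpose has no $(4,\delta)$-ladder and no $(3,\delta)$-tree.*

*Proof.* The bound on the values is immediate. Put $r_\sigma=2\varepsilon\langle\sigma01\cdots1\rangle$. On the 0-side of $\sigma$ we have $f\le r_\sigma$. On the 1-side we have $f\ge\alpha+r_\sigma+2\varepsilon=r_\sigma+2\delta+\varepsilon$.

Since $\alpha/2<\delta$, an inequality $f(\sigma,\eta)\ge f(\tau,\eta)+\delta$ forces $\sigma$ to be a 1-ancestor of $\eta$ and $\tau$ to be a 0-ancestor. In a transposed ladder of length 4, the rows $u_2$ and $u_3$ would therefore both be 0-ancestors of $v_1$ and 1-ancestors of $v_3$. Both would equal $v_1\wedge v_3$, contrary to Lemma 2.

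In a $(3,\delta)$-tree for $f^{\mathrm{opp}}$, the nodes carry columns and the leaves carry distinct rows. The same argument applies to the rows at the leaves $010$ and $011$ and the columns at the nodes $\varnothing$ and $0$. □

We now stack exponentially many copies of this example. A random colouring prevents a long ladder from passing through the layers.

**Theorem 12.** *For $k\ge4$, $\delta\le1/8$ and $0<\varepsilon\le\delta/16$,*
$$T^{\mathrm{opp}}(k,\delta,\varepsilon)>\frac13\,2^{k/20}\Big\lfloor\log\frac{\delta}{8\varepsilon}\Big\rfloor.$$

*Proof.* Put $w=\lfloor\log(\delta/(8\varepsilon))\rfloor\ge1$ and $\alpha=2\delta-\varepsilon$. For $k\le7$, use Theorem 11 with $t=w$. For $k\ge8$, put $q=\lfloor(k+2)/10\rfloor$ and $d=\lfloor2^{q/2}\rfloor\ge2^{k/20}/3$.

Choose signs $\chi(a,b)\in\{\pm1\}$ for $1\le a<b\le d$ so that there is no sequence
$$a_1<\dots<a_q<b_1<\dots<b_q\quad\text{with all }\chi(a_i,b_j)\text{ equal}.\tag{6}$$
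This is possible because, for random signs, the expected number of such sequences is $\binom d{2q}2^{1-q^2}<1$.

Let $t=dw$, and divide the levels into $d$ consecutive layers of $w$ levels each. Write $\ell(\sigma)$ for the layer of a node $\sigma$, and $\eta^{(\ell)}$ for the $\ell$-th block of $w$ bits of a leaf $\eta$. If $\ell(\sigma\wedge\eta)<\ell(\sigma)$, put
$$g(\sigma,\eta)=\frac\alpha2+\frac\delta4\,\chi\big(\ell(\sigma\wedge\eta),\ell(\sigma)\big).$$
Otherwise put $g(\sigma,\eta)=g_\alpha(\sigma,\eta)$. Define
$$f(\sigma,\eta)=g(\sigma,\eta)+2\varepsilon\big\langle\eta^{(\ell(\sigma))}\big\rangle.$$
The second summand lies in $[0,\delta/4)$, so $f$ has values in $[0,1]$. The calculation in Theorem 11, made within the layer of each node, shows that $f$ has a $(t,2\delta+\varepsilon)$-tree.

Say that $\sigma$ *beats* $\tau$ at $\eta$ if $f(\sigma,\eta)\ge f(\tau,\eta)+\delta$. In that case $g(\sigma,\eta)-g(\tau,\eta)>3\delta/4$, and this difference is at least $\delta$ if $\sigma$ and $\tau$ share a layer. Consequently:

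(i) $\sigma$ is not a 0-ancestor of $\eta$, $\tau$ is not a 1-ancestor, and they are not both free;

(ii) $g(\tau,\eta)\ne\alpha/2+\delta/4$ and $g(\sigma,\eta)\ne\alpha/2-\delta/4$.

Suppose that $u_1,\dots,u_k$ and $v_1,\dots,v_k$ satisfy (3). By (i), each $j<k$ is of *type 1*, meaning that $u_1,\dots,u_j$ are all 1-ancestors of $v_j$, or of *type 0*, meaning that $u_{j+1},\dots,u_k$ are all 0-ancestors of $v_j$. Since $k-1\ge10q-3$, one type occurs at least $m=5q-1$ times.

Suppose first that $j_1<\dots<j_m$ have type 1. Put $\sigma_a=u_{j_a}$ and $\eta_a=v_{j_a}$. Then $\sigma_a1\sqsubseteq\eta_b$ for $a\le b$, and $\sigma_a$ beats $\sigma_b$ at $\eta_a$ for $a<b$.

For $a<b$, both $\sigma_a1$ and $\sigma_b1$ are initial segments of $\eta_m$, but by (i) only the first is an initial segment of $\eta_a$. Hence $\sigma_a1\sqsubseteq\sigma_b$. For $a<m$, the node $\mu_a=\eta_a\wedge\eta_m$ thus satisfies $\sigma_a1\sqsubseteq\mu_a\sqsubseteq\sigma_{a+1}$. For $b\ge a+2$, the node $\sigma_b$ is free at $\eta_a$, and $\sigma_b\wedge\eta_a=\mu_a$.

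If $\sigma_a$ and $\sigma_{a+2}$ shared a layer, then $\mu_a$ would lie in it too. We would have $g(\sigma_a,\eta_a)-g(\sigma_{a+2},\eta_a)=\alpha/2<\delta$, which is impossible. So $\ell(\sigma_a)<\ell(\sigma_{a+2})$ for every $a\le m-2$, and hence $\ell(\mu_a)<\ell(\sigma_{a+3})$ for $a\le m-3$. It follows that
$$\ell(\mu_1)<\ell(\mu_4)<\dots<\ell(\mu_{3q-2})<\ell(\sigma_{3q+1})<\ell(\sigma_{3q+3})<\dots<\ell(\sigma_{5q-1}).$$
By (ii), $\chi$ equals $-1$ between each of the first $q$ of these layers and each of the last $q$. This is a sequence of the form (6), a contradiction.

If instead $j_1>\dots>j_m$ have type 0, put $\sigma_a=u_{j_a+1}$ and $\eta_a=v_{j_a}$. Then $\sigma_a0\sqsubseteq\eta_b$ for $a\le b$, and $\sigma_b$ beats $\sigma_a$ at $\eta_a$ for $a<b$. The same argument, with the bits exchanged, produces a sequence (6) with sign $+1$. Thus $f$ has no transposed $(k,\delta)$-ladder. □

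**Corollary 13.** *For $0<\delta<1/2$, the height $T^{\mathrm{opp}}(k,\delta,0)$ is finite if and only if $k\le3$.*

*Proof.* Theorem 9 covers $k=3$, and hence smaller $k$. For $k\ge4$ and any $t$, apply Theorem 11 with $\varepsilon$ sufficiently small. A $(t,2\delta+\varepsilon)$-tree is also a $(t,2\delta)$-tree. □

**Corollary 14.** *The estimate (1) holds for $k\ge4$, $\delta\le1/8$ and $0<\varepsilon\le\delta/16$.*

*Proof.* In Theorem 9 we have $H=O(k^52^{20k}\log(\delta/\varepsilon))$, which gives the upper bound. For the lower bound, average the bounds of Theorems 10(a) and 12. In this range the integer parts appearing in them are at least $\frac14\log(1/\delta)$ and $\frac15\log(\delta/\varepsilon)$ respectively. □

**Corollary 15.** *The formula (2) holds for fixed $k\ge3$ and $\gamma>0$, and for $k=3$ and $\gamma=0$.*

*Proof.* In Theorem 9 the number $H$ is now constant, so the upper bound is $\Lambda+O(\log\Lambda)$. In Theorem 10(b) we have $n=\log(1/\delta)-O(1)$. □

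## 6. Dual trees, agnostic ladders and uniform ladders

Define $T^{\mathrm{du}}(d,\delta,\varepsilon)$, $T^{\mathrm{ag}}(k,\delta,\varepsilon)$ and $T^{\mathrm{un}}(k,\delta,\varepsilon)$ as in Definition 1, with the conclusion replaced by a $(d,\delta)$-tree for $f^{\mathrm{opp}}$, an agnostic $(k,\delta)$-ladder and a uniform $(k,\delta)$-ladder respectively. Each is nonincreasing in $\varepsilon$. So a height that is unbounded as $\varepsilon\to0$ is infinite at $\varepsilon=0$, which accounts for the last column of the table in §1.3.

The first of these heights compares the sequential fat-shattering dimensions of a class and its dual.

**Proposition 16.** *For fixed $d\ge1$ and $\gamma>0$, as $\delta\to0$,*
$$T^{\mathrm{du}}(d,\delta,\gamma\delta)=(2^d-1)\log(1/\delta)+O(\log\log(1/\delta)).$$
*For fixed $d\ge3$ and $\delta<1/2$, we have $T^{\mathrm{du}}(d,\delta,\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

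*Proof.* A function with a $(2^d,\delta)$-ladder has a $(d,\delta)$-tree ([2], Theorem A.4). So Theorem 9 with $k=2^d$ gives both upper bounds. A $(d,\delta)$-tree for $f^{\mathrm{opp}}$ needs $2^d$ distinct rows, so Theorem 10(a) gives the first lower bound. Theorem 11 gives the second. □

This proposition concerns the scales only. The implied constants in its upper bounds are doubly exponential in $d$, whereas for relations Hatami and Lalov [8] have a singly exponential bound.

**Proposition 17.** *For $k\ge2$ and $\varepsilon>0$,*
$$T^{\mathrm{ag}}(k,\delta,\varepsilon)\le M(k)^2\lceil\log(2+1/\varepsilon)\rceil.$$
*There is an absolute constant $k_0$ such that $T^{\mathrm{ag}}(k,\delta,\varepsilon)>\lfloor\log(\delta/\varepsilon)\rfloor$ whenever $k\ge k_0$, $\delta\le1/4$ and $0<\varepsilon\le\delta/2$.*

*Proof.* For the upper bound, round the thresholds up to multiples of $\varepsilon$, and apply Lemma 6 and Theorem 8.

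For the lower bound put $s=2\delta+\varepsilon$ and $t=\lfloor\log(\delta/\varepsilon)\rfloor$. Give the nodes distinct labels $r_\sigma\in[0,\delta)$, all multiples of $\varepsilon$, in search-tree order: labels are smaller on the 0-side of each node and larger on its 1-side. The function $f(\sigma,\eta)=r_\sigma+g_s(\sigma,\eta)$ has values in $[0,1]$ and has a $(t,s)$-tree.

Suppose that $(\sigma_i),(\eta_i)$ is an agnostic $(k,\delta)$-ladder, and put $g_{ij}=g_s(\sigma_i,\eta_j)$. The labels differ by less than $\delta$, so $g_{ij}\ne g_{ji}$ for $i\ne j$. If $k_0$ is large enough, Ramsey's theorem gives five indices, renamed $1,\dots,5$, on which $(g_{ij},g_{ji})$ is constant for $i<j$. After reversing the order if necessary, $g_{ij}\in\{0,s\}$ for $i<j$. We treat the value $s$; the other case is its mirror image.

Both $\sigma_2$ and $\sigma_4$ are 1-ancestors of $\eta_5$, but only $\sigma_2$ is a 1-ancestor of $\eta_3$. So $\sigma_21\sqsubseteq\sigma_4$, and $r_{\sigma_4}\ge r_{\sigma_2}+\varepsilon$. Since $\sigma_21\not\sqsubseteq\eta_1$, the node $\sigma_4$ is free at $\eta_1$. Hence $g_{42}=g_{41}=s/2$, and
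$$f(\sigma_2,\eta_4)-f(\sigma_4,\eta_2)=s/2-(r_{\sigma_4}-r_{\sigma_2})\in(0,\delta).$$
This is a contradiction. □

The uniform height is among the questions left open in §7.5 of [1]. For it, the factor $1/\varepsilon$ is necessary.

**Proposition 18.** *For $k\ge5$, $\delta\le1/4$ and $0<\varepsilon\le\delta/2$,*
$$\lfloor1/(8\varepsilon)\rfloor<T^{\mathrm{un}}(k,\delta,\varepsilon)\le\lceil1/\varepsilon\rceil4^k.$$

*Proof.* The upper bound is Corollary 1.12 of [2]. For the lower bound, put $s=2\delta+\varepsilon$, $t=\lfloor1/(8\varepsilon)\rfloor$ and $f(\sigma,\eta)=2\varepsilon|\sigma|+g_s(\sigma,\eta)$. This function has values in $[0,1]$ and has a $(t,s)$-tree.

Suppose that $(\sigma_i),(\eta_i)$ is a uniform $(5,\delta)$-ladder with threshold $r$. The four rows $\sigma_2,\dots,\sigma_5$ are distinct, and each has both a low and a high entry in the ladder. Each such row $\sigma$ falls into one of three cases.

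* A low entry is free. Then $\sigma1\sqsubseteq\eta_5$ and $r-2\varepsilon|\sigma|\in[\delta+\varepsilon/2,\delta+\varepsilon]$.
* A high entry is free. Then $\sigma0\sqsubseteq\eta_1$ and $r-2\varepsilon|\sigma|\in[0,\varepsilon/2]$.
* No entry is free. Then $\sigma=\eta_1\wedge\eta_5$.

Each case determines $\sigma$ uniquely, so there are at most three such rows, a contradiction. □

## 7. What is open

Estimate (1) shows that the coefficient of $\log(\delta/\varepsilon)$ is exponential in $k$, but it does not identify the base. We do not know whether $T^{\mathrm{opp}}(k,\delta,\varepsilon)/\log(1/\varepsilon)$ converges as $\varepsilon\to0$, even for $k=4$. The coefficient of $\log\log(1/\delta)$ in (2) is also undetermined. Finally, Proposition 17 leaves open whether the agnostic height can be bounded in terms of $k$ and $\delta/\varepsilon$ alone. By (2), the transposed height cannot.

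## Acknowledgement of provenance

The definitions of §1.1, the function $g_\alpha$, and the device of building two one-sided configurations at once are taken from Conant and Terry [2], who build on Hodges [4]. The study of the least sufficient height follows [1], and Lemma 2 is the transpose of its observation that rows separate. Lemmas 3 and 4 are known, and the binary search in Theorem 10(a) is standard. The pair of ranks in Lemma 6 is modelled on Seidenberg's proof [11] of the Erdős–Szekeres theorem. The random signs in Theorem 12 follow Erdős [12], and searching with false answers was studied in [13]. To our knowledge, Lemmas 5 and 6, the upper bounds of Section 4, the constructions in Theorems 10(b), 11 and 12, and the lower bounds of Section 6 are new.

## References

[1] Korea Superintelligence Labs, *The exact height at which a tree forces a ladder: $T(2)=2$ and $T(3)=3$ for non-uniform $(k,\delta)$-ladders*, preprint, 3 September 2026.

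[2] G. Conant and C. Terry, *Encoding orders and trees in real-valued functions*, `arXiv:2607.21761` (2026).

[3] G. Conant and C. Terry, *Quantitative analytic stable regularity*, `arXiv:2607.21762` (2026). See Remark 1.8 and Theorem 1.9 for the role of $f^{\mathrm{opp}}$.

[4] W. Hodges, *Encoding orders and trees in binary relations*, Mathematika **28** (1981), 67–71. Cited through [2].

[5] A. Anderson and M. Benedikt, *From learnable objects to learnable random objects*, preprint, 2025. Cited through Theorem 1.7 of [2].

[6] C. Daskalakis and N. Golowich, *Fast rates for nonparametric online learning: from realizability to learning in games*, STOC 2022. Cited through Theorem 1.8 of [2].

[7] C. Terry, *A polynomial bound on Shelah 2-rank*, `arXiv:2612.17912` (2026).

[8] P. Hatami and C. Lalov, *Littlestone dimension and its dual*, `arXiv:2611.26721` (2026).

[9] S. Bhaskar, *Thicket density*, J. Symbolic Logic **86** (2021), 110–127.

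[10] J. Pach, J. Solymosi and G. Tardos, *Remarks on a Ramsey theory for trees*, `arXiv:1107.5301` (2011).

[11] A. Seidenberg, *A simple proof of a theorem of Erdős and Szekeres*, J. London Math. Soc. **34** (1959), 352.

[12] P. Erdős, *Some remarks on the theory of graphs*, Bull. Amer. Math. Soc. **53** (1947), 292–294.

[13] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann and J. Spencer, *Coping with errors in binary search procedures*, J. Comput. System Sci. **20** (1980), 396–404.
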